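# Sharp accuracy limits of support vector data description with feature-space margins in data-driven reachability analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies the accuracy of over-approximations obtained by Support Vector Data Description (SVDD). In the method of Wang, Chen, Jungers and Yu, sampled states are enclosed by a ball in a feature space, and the radius is enlarged to account for a sampling resolution $\zeta$. We optimize the resulting state-space error over all continuous Hilbert-space feature maps that are chosen independently of the data. For Lipschitz systems with $n\ge2$ states, at least one input and sufficiently many uniformly sampled trajectories, the best worst-case error has order $\zeta^{1/(2n+1)}$. The order becomes $\zeta^{1/(n+1)}$ if the square-root term is removed from the radius, and $\zeta^{2/(n+2)}$ if the center can also be chosen freely. One explicit feature map attains all three orders, whereas padding the data in the state space gives order $\zeta$. We also prove weaker lower bounds for smooth systems with convex reachable sets.**

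## I. Introduction

Safety verification asks for a set that contains every reachable state of a system and few other states. When a model is available, such sets can be computed by set propagation [2]. Otherwise they have to be inferred from finitely many trajectories.

Suppose that every reachable state is within distance $\zeta$ of a sampled state. The union of the balls of radius $\zeta$ around the samples is then an over-approximation with error at most $\zeta$. This estimator goes back to [3] and is analyzed in [4]. A padded convex hull is studied in [5]. Recently, it was shown in [6], [7] that recovering the reachable set of an $n$-dimensional flow to accuracy $r$ takes about $r^{-n}$ independent endpoint samples in the worst case, up to logarithms and factors depending on the flow and the initial set.

Wang, Chen, Jungers and Yu [1] describe the reachable set by a single inequality, using SVDD [8]. They compute the smallest ball that contains the features of the data, and enlarge it by an amount that depends on $\zeta$ and on the Lipschitz constant of the feature map. Their theorems guarantee containment, but do not bound the distance from the computed set to the true one. One may hope to make this distance nearly as small as $\zeta$ by using rich features. Indeed, a one-class support vector machine with shrinking bandwidth estimates density level sets consistently [9], and suitable kernels give universally consistent spectral estimators of the support [10].

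We show that this hope fails, and we determine by how much. The table gives the optimal worst-case error for $n\ge2$ and sufficiently large uniform samples. The optimum is over continuous feature maps that do not depend on the data. Here $\gamma$ is the SVDD radius, and $\tau$ bounds the variation of the features over distance $\zeta$.

| Over-approximation | Optimal error |
|---|---|
| SVDD ball with radius $\gamma+\tau+\sqrt{\gamma\tau+\tau^2/2}$, as in [1] | $\Theta(\zeta^{1/(2n+1)})$ |
| SVDD ball with radius $\gamma+\tau$ | $\Theta(\zeta^{1/(n+1)})$ |
| Best ball containing the data with margin $\tau$ | $\Theta(\zeta^{2/(n+2)})$ |

The second row corresponds to the margin given by a covering argument or by worst-case violation bounds for scenario programs [11]. The third row shows that changing the optimization problem cannot remove the loss. For uniform samples from a regular compact set, the three rows need $r^{-n(2n+1)}$, $r^{-n(n+1)}$ and $r^{-n(n+2)/2}$ samples to reach accuracy $r$, up to logarithms. The exponents are thus quadratic in $n$. The bounds of [6], [7] apply to every estimator and cannot detect this loss. We are not aware of earlier lower bounds on these sets that hold for all feature maps.

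The main observation is that the dual weights of SVDD sum to one. If a set has $M$ small details, a typical detail carries weight $O(1/M)$. It then moves the ball so little that the margin hides it. We combine this observation with several known ideas: a hypercube of alternatives [12], stability under replacement of data [13], the Pythagorean inequality for enclosing balls [14], the random-sign argument for large-margin classifiers [15], and a variant of Kaufman's singular map [16].

Section II states the problem. Section III proves the bounds for learning compact sets, and Section IV transfers them to reachable sets. Section V evaluates the exponents in the plane. Two constructions are given in the Appendix.

**Notation.** We write $\|\cdot\|$ for Euclidean and Hilbert norms, $\mathbb B(x,r)$ for a closed ball and $\mu$ for Lebesgue measure. Logarithms are natural. Throughout, $X:=[0,1]^n$ is a known region that contains the set to be learned.

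## II. Preliminaries and problem statement

As in [1], we consider the system

$$\mathbf x(t+1)=f(\mathbf x(t),\mathbf u(t)),\qquad \mathbf x(0)\in X_0,\quad \mathbf u(t)\in U. \tag{1}$$

Its solution is denoted by $\xi(t;x,\mathbf u)$, its reachable set at time $t$ by $\mathcal R_t$, and $\mathcal R_{[T]}:=\bigcup_{t=0}^T\mathcal R_t$.

**Assumption 1.** *We have $n\ge2$, $m\ge1$ and $T\ge1$. The sets $X_0\subsetneq X$ and $U\subset\mathbb R^m$ are compact with nonempty interior. Constants $L_x,L_u>0$ are given.*

Let $\mathcal F$ be the class of continuous maps $f$ such that $\mathcal R_{[T]}\subset X$ and

$$\|f(x,u)-f(x',u')\|\le L_x\|x-x'\|+L_u\|u-u'\|\quad\text{on }\mathcal R_{[T]}\times U. \tag{2}$$

The data are the endpoints $\xi(T;x_i,\mathbf u_i)$ of $N$ trajectories, whose initial states and inputs are independent and uniformly distributed.

**Assumption 2.** *The feature map $\Phi:X\to H$ is continuous, where $H$ is a real Hilbert space of dimension $p\le\infty$. The numbers $\zeta>0$ and $\tau\ge0$ satisfy*

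$$\|\Phi(x)-\Phi(y)\|\le\tau\quad\text{for all }x,y\in X\text{ with }\|x-y\|\le\zeta. \tag{3}$$

*The triple $(\Phi,\zeta,\tau)$ does not depend on the data or on the unknown set or system. It may depend on $N$ and on the target accuracy.*

For an $L$-Lipschitz map one can take $\tau=L\zeta$, which is the choice in [1].

Given data $\omega=(y_1,\dots,y_N)$ in $X$, let $\mathbb B(c,\gamma)$ be the smallest ball containing $\Phi(\omega)$. By the optimality conditions [8], there is a probability vector $\lambda$ such that $c=\sum_i\lambda_i\Phi(y_i)$, and $\|\Phi(y_i)-c\|=\gamma$ whenever $\lambda_i>0$. Hence

$$\sum_i\lambda_i\|\Phi(y_i)-c'\|^2=\gamma^2+\|c-c'\|^2\qquad\forall c'\in H. \tag{4}$$

Let $\mathcal S(c,\rho):=\{x\in X:\|\Phi(x)-c\|\le\rho\}$. We distinguish three types of sets, indexed by a number $a$ that will appear in the rates.

- **Type $a=2$:** the set $\mathcal S\big(c,\gamma+\tau+\sqrt{\gamma\tau+\tau^2/2}\big)$. This radius is $\overline\Psi(\gamma+\tau,\gamma)$ in the notation of [1, Theorems 1 and 2].
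- **Type $a=1$:** the set $\mathcal S(c,\gamma+\tau)$.
- **Type $a=1/2$:** any set $\mathcal S(c',\rho+\tau)$ with $\Phi(\omega)\subset\mathbb B(c',\rho)$.

By (3), each of these sets contains every point of $X$ within distance $\zeta$ of the data. Its error with respect to a set $S\supset\omega$ is measured by

$$e_a(\omega,S):=\inf_{\mathcal C\text{ of type }a}\ \sup_{x\in\mathcal C}\operatorname{dist}(x,S).$$

The infimum matters only for $a=1/2$, where it allows the ball to be chosen with full knowledge of $S$. Our goal is to find how small $e_a$ can be made, in the worst case, by the choice of $\Phi$.

## III. Learning regular compact sets

### A. Replacing data of small weight

We first bound the effect of a local change of the data. The bound involves only the local variation of the features. We write $\lambda(J):=\sum_{i\in J}\lambda_i$.

**Lemma 1.** *Let $\omega=(y_i)$ and $\omega'=(y_i')$ agree outside a nonempty index set $J$, and let $(c,\gamma,\lambda)$ and $(c',\gamma',\lambda')$ be their SVDD solutions. Let $Q\subset X$ contain $y_i$ and $y_i'$ for all $i\in J$, and let $\operatorname{diam}\Phi(Q)\le\delta$. Suppose that*

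1. *$\lambda(J)\le w$ and $\lambda'(J)\le w$;*
2. *either $\lambda(J)=0$, or $\lambda_i>0$ and $y_i\in Q$ for some $i\notin J$.*

*If $g:=\max_{i\in J}\|\Phi(y_i)-c'\|-\gamma'$ is positive, then*

$$g\le2w\min\{\delta,\,2\gamma'+g\}. \tag{5}$$

*Proof:* Define $E(x):=\|\Phi(x)-c\|^2-\gamma^2$, and define $E'$ in the same way from $(c',\gamma')$. Then $E\le0$ on $\omega$ and $E'\le0$ on $\omega'$. Let $x\in\{y_i:i\in J\}$ attain $g$, and put

$$u:=E'(x)=g(2\gamma'+g)>0,\qquad u':=\max\Big\{0,\max_{i\in J}E(y_i')\Big\}.$$

Applying (4) to both data sets gives

$$\begin{aligned}\|c-c'\|^2+\gamma^2-\gamma'^2&=\textstyle\sum_i\lambda_iE'(y_i)\le\lambda(J)u,\\ \|c-c'\|^2+\gamma'^2-\gamma^2&=\textstyle\sum_i\lambda_i'E(y_i')\le\lambda'(J)u'.\end{aligned} \tag{6}$$

In particular, $2\|c-c'\|^2\le w(u+u')$.

We claim that some point $y$ of $\omega'$ lies in $Q$ and satisfies $E(y)\ge u'$. If $u'>0$, take a point attaining $u'$. Suppose that $u'=0$. If also $\lambda(J)=0$, then (6) gives $c=c'$ and $\gamma=\gamma'$, which contradicts $u>0$. Hence condition 2 provides a point $y\in Q$ common to both data sets with $E(y)=0$. This proves the claim.

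We now have $(E'-E)(x)\ge u$ and $(E'-E)(y)\le-u'$. With $\delta_0:=\|\Phi(x)-\Phi(y)\|$, subtraction gives

$$u+u'\le2\langle\Phi(x)-\Phi(y),\,c-c'\rangle\le\delta_0\sqrt{2w(u+u')}.$$

Thus $g(2\gamma'+g)=u\le2w\delta_0^2$. Since $y\in\omega'$, we have $\delta_0\le2\gamma'+g$, and therefore $g\le2w\delta_0$. Also $\delta_0\le\delta$, and (5) follows. □

### B. Lower bounds for switchable data

We next consider data sets that have many independent local alternatives.

**Definition 1.** *A family $\omega_\sigma=(y_1^\sigma,\dots,y_N^\sigma)$, $\sigma\in\{-1,1\}^M$, is $(M,d)$-switchable if there are disjoint nonempty index sets $I_1,\dots,I_M$, called sites, with the following properties.*

1. *For $i\in I_j$, the point $y_i^\sigma$ depends only on $\sigma_j$. The points outside all sites do not depend on $\sigma$.*
2. *The sites are partitioned into at most $M/8$ groups. For each group, all points of its sites, over all $\sigma$, lie in a subset of $X$ of diameter at most $d$.*

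*For each site $j$ and each sign $s$, we mark one of the points that the site contains when $\sigma_j=s$, and call it $z_j^s$. The points $z_j^{-\sigma_j}$, $j=1,\dots,M$, are the ghosts of $\sigma$.*

In our applications the ghosts are far from the true set, so an accurate estimate must exclude all of them.

**Proposition 1.** *Suppose Assumption 2 holds and $a\in\{1/2,1,2\}$. Consider an $(M,d)$-switchable family with*

$$1+d/\zeta\le2^{-11}M^a\qquad\text{or}\qquad16(p+1)\le M. \tag{7}$$

*Then, for at least three quarters of the vectors $\sigma$, every set of type $a$ built from $\omega_\sigma$ contains a ghost of $\sigma$.*

*Proof:* Let $\sigma$ be uniformly distributed. Both conditions in (7) imply $M\ge16$. In Cases I and II we assume the first condition. Since $X$ is convex, (3) shows that the features of each group have diameter at most

$$\delta:=(1+d/\zeta)\tau\le2^{-11}M^a\tau. \tag{8}$$

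**Case I: $a\in\{1,2\}$.** Fix dual weights $\lambda^\sigma$ for each $\sigma$. Draw a site $j$ uniformly and independently, and let $\sigma'$ be $\sigma$ with the $j$th sign flipped. Then $(\sigma',j)$ is also uniformly distributed.

Put $w:=16/M$. Since the weights sum to one, each of the events $\lambda^\sigma(I_j)>w$ and $\lambda^{\sigma'}(I_j)>w$ has probability at most $1/16$. The probability that $j$ is the only site in its group with positive $\lambda^\sigma$-weight is at most $1/8$, because each group has at most one such site.

Thus, with probability at least $3/4$, Lemma 1 applies to $\omega_\sigma$ and $\omega_{\sigma'}$, with $J=I_j$ and $Q$ the set containing the group of $j$. If $g\le0$, the points of site $j$ in $\omega_\sigma$ already lie in $\mathcal S(c',\gamma')$. Suppose that $g>0$.

For $a=1$, (5) and (8) give $g\le32\delta/M\le\tau$. For $a=2$, they give

$$g^2\le4w^2\delta(2\gamma'+g)\le\gamma'\tau+g\tau/2,$$

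so that $g\le\tau/2+\sqrt{\gamma'\tau}$. In both cases $z_j^{\sigma_j}$ belongs to the set of type $a$ built from $\omega_{\sigma'}$. This point is a ghost of $\sigma'$, and $\sigma'$ is uniform.

**Case II: $a=1/2$.** Condition on $\sigma_M$ and put $o:=\Phi(z_M^{\sigma_M})$. For $j<M$, define

$$\Delta_j:=\Phi(z_j^+)-\Phi(z_j^-),\quad m_j:=\tfrac12\big(\Phi(z_j^+)+\Phi(z_j^-)\big),\quad R_j:=\max_{s=\pm}\|\Phi(z_j^s)-o\|.$$

Relabel these sites so that $R_1\ge R_2\ge\cdots$, and put $R:=R_4$. All sums below run over $4\le j\le M-1$. For these indices, $\|\Delta_j\|\le\delta$ and $\|m_j-o\|\le R$. Each of the following three events has probability at least $15/16$:

$$\max_{j\le4}\|\Phi(z_j^{\sigma_j})-o\|\ge R,\qquad\Big\|\sum\sigma_j\Delta_j\Big\|\le4\delta\sqrt M,\qquad\Big|\sum\sigma_j\langle\Delta_j,o-m_j\rangle\Big|\le4\delta R\sqrt M.$$

For the first this follows from the independence of the signs, and for the other two from Chebyshev's inequality. Suppose that all three occur, which has probability more than $3/4$.

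Assume that $\Phi(\omega_\sigma)\subset\mathbb B(c',\rho)$ and that $\mathcal S(c',\rho+\tau)$ contains no ghost. Then $\|c'-o\|\le\rho$ and $R\le2\rho$. Moreover, for every $j<M$,

$$2\rho\tau<\|\Phi(z_j^{-\sigma_j})-c'\|^2-\|\Phi(z_j^{\sigma_j})-c'\|^2=2\sigma_j\langle\Delta_j,c'-m_j\rangle.$$

Summing and writing $c'-m_j=(c'-o)+(o-m_j)$, we obtain

$$(M-4)\rho\tau<4\rho\delta\sqrt M+4\delta R\sqrt M\le12\rho\delta\sqrt M\le12\cdot2^{-11}M\rho\tau.$$

This is impossible for $M\ge16$.

**Case III: $16(p+1)\le M$.** A set of any type that contains no ghost selects exactly the points $z_j^{\sigma_j}$ among the $2M$ marked points. Balls in $\mathbb R^p$ have VC dimension $p+1$ [17]. By Sauer's lemma [18], they make at most

$$\big(2eM/(p+1)\big)^{p+1}\le(32e)^{M/16}\le2^{M/2}\le2^M/4$$

different selections. □

The next lemma passes from a family of data sets to a single hard instance.

**Lemma 2.** *Suppose Assumption 2 holds. Let one random sample determine data sets $\omega_\sigma\subset S_\sigma$ for all $\sigma\in\{-1,1\}^M$, where the sets $S_\sigma$ are deterministic. Suppose that (7) holds and that, with probability at least $3/4$, the family is $(M,d)$-switchable and every ghost of every $\sigma$ is at distance at least $r$ from $S_\sigma$. Then, for some $\sigma$,*

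$$\mathbb P\{e_a(\omega_\sigma,S_\sigma)\ge r\}\ge1/2.$$

*Proof:* By Proposition 1, the average of these probabilities over $\sigma$ is at least $9/16$. □

### C. A feature map that attains the bounds

For an integer $q\ge1$ and $i=0,\dots,q$, let $\phi_i(t):=\cos\big(\frac\pi2(qt-i)\big)$ if $|qt-i|\le1$, and $\phi_i(t):=0$ otherwise. With $\phi:=(\phi_0,\dots,\phi_q)$, define

$$\Phi_q(x):=\phi(x_1)\otimes\cdots\otimes\phi(x_n)\in\mathbb R^p,\qquad p=(q+1)^n.$$

On $[0,1]$ we have $\|\phi\|=1$. Away from the knots, $\phi'$ is orthogonal to $\phi$ and has norm $\pi q/2$. The partial derivatives of $\Phi_q$ are therefore orthogonal, and $\Phi_q$ is Lipschitz with constant $L=\pi q/2$.

**Proposition 2.** *Let $\Phi=\Phi_q$ and $\tau\le p^{-a}/10$. Then $e_a(\omega,S)\le2\sqrt n/q$ for every $S\subset X$ and every data set $\omega\subset S$.*

*Proof:* Each feature vector is nonnegative with Euclidean norm one, so its entries sum to at least one. Call $x\in X$ far if $\operatorname{dist}(x,\omega)\ge2\sqrt n/q$. The support of $\Phi(x)$ is then disjoint from the supports of all the data features. It suffices to exclude the far points.

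The entries of $c$ sum to at least one, so $\|c\|^2\ge1/p$. By (4), $\gamma^2=1-\|c\|^2$. For far $x$,

$$\|\Phi(x)-c\|-\gamma=\sqrt{1+\|c\|^2}-\sqrt{1-\|c\|^2}\ge\|c\|^2\ge1/p.$$

The radius is enlarged by $\tau<1/p$ when $a=1$, and by at most $3\sqrt\tau<1/p$ when $a=2$.

For $a=1/2$, let $c'$ equal $-p^{-1/2}$ in the coordinates that vanish on all the data, and zero in the others. All data features are at the same distance $\rho\le\sqrt2$ from $c'$. For far $x$,

$$\|\Phi(x)-c'\|^2\ge\rho^2+2p^{-1/2}>(\rho+\tau)^2.\qquad\square$$

### D. Optimal accuracy

Call a compact set $S\subset X$ *regular* if $\mu(S)>0$ and its uniform distribution $\mathbb P_S$ satisfies

$$\mathbb P_S\{\mathbb B(x,t)\}\ge\big(t/(4\sqrt n)\big)^n\qquad\forall x\in S,\ 0<t\le1. \tag{9}$$

This is Assumption 4 of [1], with constants that depend only on $n$.

**Theorem 1.** *For every $n\ge1$ there is a constant $C$ such that the following holds for $a\in\{1/2,1,2\}$ and $0<r\le1/C$.*

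*(i) If $\zeta\le r^{1+an}/C$, there is an $L$-Lipschitz feature map with $p\le Cr^{-n}$ such that, with $\tau=L\zeta$, we have $e_a(\omega,S)\le r$ for all $\omega\subset S\subset X$.*

*(ii) Suppose Assumption 2 holds, $N\ge Cr^{-n}\log(1/r)$, and*

$$\zeta\ge Cr^{1+an}\qquad\text{or}\qquad p\le r^{-n}/C. \tag{10}$$

*Then there is a regular set $S$ such that $N$ independent uniform samples from $S$ give $e_a(\omega,S)\ge r$ with probability at least $1/2$.*

*Proof:* For (i), apply Proposition 2 with $q=\lceil2\sqrt n/r\rceil$.

For (ii), choose $h$ with $8r\le h\le16r$ such that $1/h$ is a multiple of $8$. Divide $X$ into $M=h^{-n}$ cells of side $h$, and halve each cell along the first coordinate. Let $S_\sigma$ consist of one closed half of each cell, the half of cell $j$ being selected by $\sigma_j$. Then $\mu(S_\sigma)=1/2$.

We check (9) at $x\in S_\sigma$. If $t\le4\sqrt nh$, shrink a selected half-cell containing $x$ towards $x$ by the factor $t/(4\sqrt nh)$. The result lies in $S_\sigma\cap\mathbb B(x,t)$ and has the required probability. If $t>4\sqrt nh$, the cells that meet $\mathbb B(x,t/2)$ lie in $\mathbb B(x,t)$. Their total probability equals their total volume, which is at least $\mu(X\cap\mathbb B(x,t/2))\ge(t/(2\sqrt n))^n$.

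Draw $N$ uniform points in $X$, and map each cell affinely onto its selected half by compressing the first coordinate. This produces $N$ independent uniform samples $\omega_\sigma$ from each $S_\sigma$. Site $j$ consists of the points drawn in cell $j$. Runs of eight consecutive cells form the groups, so we can take $d=8\sqrt nh$.

With probability at least $1-M\exp(-N(h/2)^n)\ge3/4$, every cell receives a point in its concentric cube of side $h/2$. Mark the two images of one such point. Each image is at distance at least $h/8\ge r$ from the boundary of its half-cell, so every ghost is at distance at least $r$ from $S_\sigma$.

Finally, $M$ has order $r^{-n}$ and $d$ has order $r$. Hence (10) implies (7) when $C$ is large, and Lemma 2 applies. □

## IV. Data-driven reachability analysis

Theorem 1 does not immediately apply to System (1). The set $X_0$ is fixed, and the reachable sets must be generated with the given Lipschitz constants. We first show that any Lipschitz map, suitably scaled, can be realized as an endpoint map.

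**Lemma 3.** *Suppose Assumption 1 holds, and let $\Lambda>0$. There are $o\in X$ and $\bar s>0$ with the following property. If $G:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is continuous, and is $\Lambda$-Lipschitz and bounded by $\Lambda$ on $X_0\times U$, then some $f\in\mathcal F$ satisfies*

$$\xi(T;x,\mathbf u)=o+\bar s\,G(x,\mathbf u(0))$$

*for all $x\in X_0$ and all admissible inputs.*

*Proof:* Choose $o$ in the interior of $X$ and outside $X_0$. Take $s>0$ so small that $W:=\mathbb B(o,s\Lambda)$ lies in $X\setminus X_0$ and

$$s\Lambda\le\min\{L_x,L_u\},\qquad2s\Lambda\le L_x\operatorname{dist}(W,X_0).$$

Let $\chi_0$ and $\chi_1$ be smooth functions with disjoint compact supports, equal to one on $X_0$ and on $W$ respectively. With $\kappa:=\min\{1,L_x\}$, define

$$f(x,u):=o+s\chi_0(x)G(x,u)+\kappa\chi_1(x)(x-o). \tag{11}$$

This map sends $(X_0\cup W)\times U$ into $W$. It satisfies (2) on $X_0\times U$ and on $W\times U$. For $x\in X_0$ and $x'\in W$, (2) follows from $\operatorname{diam}W\le L_x\operatorname{dist}(W,X_0)$. The claim holds with $\bar s=s\kappa^{T-1}$. □

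The next lemma uses one input coordinate to grow a tree with a switchable leaf in every cell of a grid. The Lipschitz constant does not depend on the size of the grid. The proof is in the Appendix.

**Lemma 4.** *Let $n\ge2$, $b:=2^{n+1}$ and $h:=b^{-K}$ for an integer $K\ge1$. Let $Q_1,\dots,Q_M$ be the $M=h^{-n}$ grid cells of side $h$ in $X$. There are disjoint cubes $P_1,\dots,P_M\subset[0,1]^{n+1}$ of side $h$, points $z_j^\pm\in Q_j$, and $2nb$-Lipschitz maps $G_\sigma:\mathbb R^{n+1}\to X$ such that:*

1. *on $P_j$, the map $G_\sigma$ depends only on $\sigma_j$ and takes values in $Q_j$; outside these cubes it does not depend on $\sigma$;*
2. *$G_\sigma=z_j^{\sigma_j}$ on the cube of side $h/2$ concentric with $P_j$;*
3. *$z_j^{-\sigma_j}$ is at distance at least $h/5$ from the range of $G_\sigma$.*

With these lemmas we obtain our main result. In this section, constants may depend on the quantities in Assumption 1, but not on $\Phi$, $N$, $\zeta$ or $r$.

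**Theorem 2.** *Suppose Assumption 1 holds. There is a constant $C$ such that the following holds for $a\in\{1/2,1,2\}$ and $0<r\le1/C$.*

*(i) If $\zeta\le r^{1+an}/C$, there is an $L$-Lipschitz feature map with $p\le Cr^{-n}$ such that, with $\tau=L\zeta$, we have $e_a(\omega,\mathcal R_T)\le r$ for every $f\in\mathcal F$ and every set of sampled endpoints $\omega$.*

*(ii) Suppose Assumption 2 and (10) hold, and $N\ge Cr^{-(n+1)}\log(1/r)$. Then there is $f\in\mathcal F$ for which $e_a(\omega,\mathcal R_T)\ge r$ with probability at least $1/2$.*

*Proof:* Part (i) follows from Theorem 1(i).

For (ii), fix an axis-parallel cube in $X_0\times U$. Let $\theta(x,u)\in\mathbb R^{n+1}$ consist of $x$ and the first coordinate of $u$, translated and scaled so that this cube is mapped onto $[0,1]^{n+1}$. Apply Lemma 3 to the maps $G_\sigma\circ\theta$, with $\Lambda$ independent of $K$ and $\sigma$. Choose $K$ so that $r\le\bar sh/5<br$.

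Use the same initial states and inputs for all $2^M$ systems. Site $j$ consists of the trajectories with $\theta(x_i,\mathbf u_i(0))\in P_j$. We group the sites by the grid cells of side $bh$. Each group has $b^n\ge8$ sites, and we can take $d=\bar s\sqrt nbh$.

A trajectory hits the inner cube of $P_j$ with probability at least a constant times $h^{n+1}$. By a union bound, all the inner cubes are hit with probability at least $3/4$ when $C$ is large. In that case we mark the points $o+\bar sz_j^\pm$. By Lemma 4, the family is switchable and every ghost is at distance at least $\bar sh/5\ge r$ from the reachable set.

Again $M$ has order $r^{-n}$ and $d$ has order $r$, so (10) implies (7). Lemma 2 completes the proof. □

We now specialize to the parameters of [1, Theorem 2]. That theorem uses the set of type $2$ with $p<\infty$, $\tau=L\zeta$ and

$$\zeta=A\epsilon^{1/n}+B\epsilon^{1/m},\qquad0<\epsilon\le\min\{\epsilon_0,1/(p+1)\},$$

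where $A,B,\epsilon_0>0$ depend on the problem data. Its stated failure probability is

$$P:=\sum_{i=1}^{p+1}(-1)^{i-1}\binom{p+1}{i}\big(1-i\epsilon^{T+1}\big)^N.$$

As the reachable set is unknown, we take $L$ to be a Lipschitz constant on $X$.

**Corollary 1.** *Suppose Assumption 1 holds, fix $\beta\in(0,1/2]$ and the constants $A,B,\epsilon_0$, and let*

$$r_N:=\Big(\frac{\log N}{N}\Big)^{\frac1{(2n+1)D}},\qquad D:=(T+1)\max\{n,m\}.$$

*There is a constant $C'$ such that the following holds for all large $N$. Some choice of $\Phi$ and $\epsilon$ with $P\le\beta$ gives $e_2\le C'r_N$ for every $f\in\mathcal F$ and every sample. Every data-independent choice with $P\le\beta$ gives, for some $f\in\mathcal F$, $e_2\ge r_N/C'$ with probability at least $1/2$.*

*Proof:* Put $t:=\epsilon^{T+1}$, so that $\zeta$ has order $t^{1/D}$. Consider $N$ independent trials and $p+1$ disjoint events of probability $t$ each. Let $Z$ count the events that never occur. By inclusion–exclusion, $P=\mathbb P\{Z>0\}$. Also $\mathbb EZ=(p+1)(1-t)^N$.

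For the upper bound, take $t=\log(N/\beta)/N$ and the feature map of Theorem 2(i) with $r=C'r_N$. For large $C'$ the condition on $\zeta$ holds. Since $p=O(r_N^{-n})$, for large $N$ we have $p+1\le N$ and $\epsilon\le\min\{\epsilon_0,1/(p+1)\}$. Thus $P\le\mathbb EZ\le\beta$.

For the lower bound, take $r=r_N/C'$ with $C'\ge1$. The condition on $N$ in Theorem 2(ii) holds for large $N$. If $p\le r^{-n}/C$, we are done. Otherwise $\log((p+1)/2)$ is at least a constant times $\log N$, with a constant independent of $C'$.

Since $(1-2t)^N\le(1-t)^{2N}$, we have $\operatorname{Var}Z\le\mathbb EZ$. Chebyshev's inequality gives $1/2\le\mathbb P\{Z=0\}\le1/\mathbb EZ$. As $t\le1/2$, we have $1-t\ge e^{-2t}$, and hence $2Nt\ge\log((p+1)/2)$. So $\zeta$ is at least a constant times $r_N^{2n+1}$, and (10) holds when $C'$ is large. □

An attraction of the analysis in [1] is that only $p+1$ critical points have to be approximated by samples. Corollary 1 shows that this does not save the logarithm of a covering argument, because an accurate description needs polynomially many features.

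The reachable sets in Theorem 2 are intricate. The next result shows that a loss persists for smooth convex sets. Its proof is in the Appendix.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $X_0$ is a Euclidean ball. For every integer $k\ge2$ there is a constant $C$ with the following property. Let $a\in\{1/2,1,2\}$, $0<r\le1/C$ and*

$$N\ge Cr^{-(n+1)/2}\log(1/r),\qquad\zeta\ge Cr^{(1+a(n-1))/k}.$$

*Then there is a smooth $f\in\mathcal F$, with derivatives up to order $k$ bounded by $C$, such that $\mathcal R_T$ is strictly convex with smooth boundary and $e_a(\omega,\mathcal R_T)\ge r$ with probability at least $1/2$.*

For the set of [1], this is an error of order at least $\zeta^{k/(2n-1)}$, which is worse than $\zeta$ whenever $k<2n-1$. We do not claim that the exponent in Theorem 3 is sharp.

**Remark 1.** The lower bounds also hold for random feature maps that are independent of the data, such as the randomly centered basis functions in [1]. The hard families do not depend on $\Phi$, so the average in Lemma 2 can include this randomness. Feature maps learned from the data are not covered, and cannot be: the feature $\Phi(x)=\operatorname{dist}(x,\omega)$ with $\tau=\zeta$ has error at most $2\zeta$ for all three types.

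**Remark 2.** The loss can be avoided by adding the margin in the state space, as in [3], [5]. By Proposition 2 with $\tau=0$, the set $\mathcal S(c,\gamma)$ for $\Phi_q$ lies within $2\sqrt n/q$ of the data. Its $\zeta$-neighborhood contains every point within $\zeta$ of the data, and has error at most $\zeta+2\sqrt n/q$.

## V. Example

We evaluate the exponents for $n=2$. For uniform samples from a regular set, the covering radius is $O((\log N/N)^{1/2})$ with high probability [4]. Taking $\zeta$ of this order in Theorem 1 gives the following requirements for accuracy $r$.

| Method | Resolution $\zeta$ | Samples, up to logarithms |
|---|---|---|
| Type $2$, as in [1] | $r^5$ | $r^{-10}$ |
| Type $1$ | $r^3$ | $r^{-6}$ |
| Type $1/2$ | $r^2$ | $r^{-4}$ |
| Padding in the state space | $r$ | $r^{-2}$ |

The simulation in [1] has $n=2$, $m=1$ and $T=10$. For these dimensions, Corollary 1 gives the optimal order $(\log N/N)^{1/110}$. In comparison, when $X_0$ and $U$ are balls, covering the $12$-dimensional set $X_0\times U^T$ and padding the endpoints gives error $O((\log N/N)^{1/12})$. These are asymptotic worst-case statements over $\mathcal F$, and they do not predict the error for the particular system simulated there.

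## VI. Conclusions

We have determined the best worst-case accuracy of three feature-space over-approximations of the reachable sets of Lipschitz systems, over all data-independent continuous feature maps. The exponent of $\zeta$ is $1/(2n+1)$ for the set of [1]. It improves to $1/(n+1)$ without the square-root term and to $2/(n+2)$ with a free center. No ball that contains the data with margin $\tau$ does better. The exact exponents for smooth convex reachable sets remain open.

## Appendix

### Proof of Lemma 4

We build two nested families of cubes with the same branching number. The cells of level $l$ are the grid cells of side $b^{-l}$ in $X$. Each has $b^n$ children. We write $v(Q)$ for the lower corner of a cell $Q$.

The parameter cube of level $0$ is $[0,1]^{n+1}$. Given a parameter cube of level $l-1$, divide it into $(b/2)^{n+1}=b^n$ cubes of side $2b^{-l}$, called collars. Its children are the closed cubes of side $b^{-l}$ concentric with the collars. Match parameter cubes with cells level by level, respecting parenthood. Let $P_j$ be the cube of level $K$ matched with $Q_j$.

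Consider a parameter cube $P$ of level $l\in\{1,\dots,K\}$, its cell $Q$, and the parent $\hat Q$ of $Q$. Let $\pi_P:[0,1]\to\hat Q$ run at constant speed from $v(\hat Q)$ to $v(Q)$, changing one coordinate at a time. Its speed is at most $nb^{1-l}$. Since $n\ge2$, every point of this path has a coordinate in $h\mathbb Z$.

With $\operatorname{dist}_\infty$ the distance in the maximum norm, let

$$\chi_P(\theta):=\max\{0,\,1-2b^l\operatorname{dist}_\infty(\theta,P)\}.$$

This function equals one on $P$ and vanishes outside the interior of its collar. Similarly, let $\psi_j$ be a piecewise affine $(4/h)$-Lipschitz function with values in $[0,1]$. It is chosen equal to one on the inner cube of $P_j$ and to zero outside the interior of $P_j$. Put

$$e^+:=\tfrac13(2,1,1,\dots,1),\qquad e^-:=\tfrac13(1,2,1,\dots,1),\qquad z_j^\pm:=v(Q_j)+he^\pm,$$

and define

$$G_\sigma(\theta):=\sum_P\big[\pi_P(\chi_P(\theta))-\pi_P(0)\big]+h\sum_{j=1}^M\psi_j(\theta)e^{\sigma_j},$$

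where the first sum is over the levels $1,\dots,K$.

Every term is piecewise affine and $2nb$-Lipschitz. The term indexed by $P$ varies only between $P$ and the boundary of its collar, and the term indexed by $j$ varies only in $P_j$. These regions have disjoint interiors. Hence $G_\sigma$ is $2nb$-Lipschitz.

On a parameter cube, the terms indexed by the cube and its ancestors telescope to the lower corner of its cell. Thus

$$G_\sigma=v(Q_j)+h\psi_je^{\sigma_j}\quad\text{on }P_j.$$

Outside the cubes $P_j$, the value of $G_\sigma$ lies on one of the paths $\pi_P$ and does not depend on $\sigma$. This proves properties 1 and 2.

The points $z_j^\pm$ are at distance at least $h/3$ from all grid hyperplanes. They are therefore at distance at least $h/3$ from all the paths and from all the other cells. On the segment $[0,e^+]$, the first coordinate minus the second is nonnegative, while at $e^-$ it equals $-1/3$. So $e^-$ is at distance at least $1/(3\sqrt2)>1/5$ from this segment. The same holds with the signs exchanged, which proves property 3. □

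### Proof of Theorem 3

We identify $X_0$ with the unit ball $\mathbb B$ by a similarity. Let $\ell\in(0,1)$ be small. Take the points of the lattice $4\ell\mathbb Z^{n-1}$ in the ball of radius $1/2$ in $\mathbb R^{n-1}$, and lift them vertically to the upper unit hemisphere. Split them into runs of $16$ consecutive points along the first axis, discarding incomplete runs. Split each run into eight pairs $(v_j^+,v_j^-)$.

This gives $M$ pairs, with $M$ of order $\ell^{-(n-1)}$. All $2M$ points are at least $4\ell$ apart, and each run has diameter $O(\ell)$.

Fix a smooth $\psi:\mathbb R^n\to[0,1]$ that equals one on $\mathbb B(0,1/2)$ and vanishes outside $\mathbb B$. For a small constant $\epsilon_1\le1/4$, put $t:=\epsilon_1\ell^k$ and

$$g_\sigma(x):=x+t\sum_{j=1}^M\psi\Big(\frac{x-v_j^{\sigma_j}}{\ell}\Big)v_j^{\sigma_j}.$$

The bumps have disjoint supports, so the derivatives of $g_\sigma-\mathrm{id}$ up to order $k$ are $O(\epsilon_1)$, uniformly in $\ell$ and $\sigma$. For small $\epsilon_1$, the map $g_\sigma$ is a diffeomorphism, and the Hessian of $y\mapsto\|g_\sigma^{-1}(y)\|^2$ is uniformly close to $2I$. Its sublevel set $g_\sigma(\mathbb B)$ is therefore strictly convex with smooth boundary.

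Apply Lemma 3 with $G(x,u)=g_\sigma(x)$. By (11), the resulting $f$ is smooth, with derivatives up to order $k$ bounded uniformly in $\ell$ and $\sigma$. Choose $\ell$ so that $\bar st/2=r$.

Use the same initial states for all $\sigma$. Site $j$ consists of the initial states within distance $\ell$ of $v_j^+$ or $v_j^-$, and the runs define the groups. Then $d=O(\ell)$.

For $v=v_j^\pm$, the cap $\{x\in\mathbb B:\langle x,v\rangle\ge1-t/2\}$ has volume of order $t^{(n+1)/2}$. By the assumption on $N$, all $2M$ caps are hit with probability at least $3/4$. A sample $x$ in the cap at $v$ satisfies $\|x-v\|^2\le t\le\ell^2/4$. When the bump at $v$ is present, $x$ is thus mapped to $z=x+tv$, and we mark the endpoint $o+\bar sz$. Note that $\|z\|\ge1+t/2$ and $\|z-v\|\le\ell$.

When the bump at $v$ is absent, every point of $g_\sigma(\mathbb B)$ lies either in $\mathbb B$ or within $2\ell$ of another bump center. Its distance from $z$ is then at least $\min\{t/2,\ell\}=t/2$. Hence every ghost is at distance at least $r$ from the reachable set.

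Finally, $dM^{-a}=O(\ell^{1+a(n-1)})$ and $\ell$ has order $r^{1/k}$. The first condition in (7) therefore holds when $C$ is large, and Lemma 2 applies. □
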